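# Live Synthesis with Bounded Handover

Claude

*Autonomous unpublished manuscript*

**Abstract.** A live update replaces a running reactive system by one that inherits its unfinished obligations. Finkbeiner, Klein, and Metzger proved that synthesizing one such update from LiveLTL specifications is 2EXPTIME-complete when the new system knows either nothing or everything about the past execution. We extend this result to every finite graph of versions, where updates may recur forever, any subset of the versions is synthesized jointly, and each update transfers one of $k$ messages. For $k$ in binary, the problem remains 2EXPTIME-complete. We then study the least number of bits that an update must transfer. It is at most exponential whenever it is finite, this bound is attained, and comparing it with a number given in binary is 2NEXPTIME-complete. For one update of a given system with specification $\varphi$, a solution within $O(|\varphi|)$ bits of the optimum can be found in doubly exponential time. Unless 2EXPTIME = 2NEXPTIME, this error is optimal up to a constant factor, and the error must be exponential if the initial system is synthesized as well.

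## 1 Introduction

A controller that cannot be shut down has to be replaced while it runs. At that moment it may still owe responses to its environment, and these obligations pass to its successor. Finkbeiner, Klein, and Metzger [12] formalized this requirement in the logic LiveLTL and introduced *live synthesis*. Their main theorem states that synthesizing a *universal* update, one implementation that is correct after every execution of a given old system, is 2EXPTIME-complete. The same bound holds for a *finite trace* update, which is tailored to one known execution.

These two problems are extreme cases. A universal update receives no information about the past and is therefore unrealizable for several benchmarks of [12]. A finite trace update may depend on the entire past. In between, the old system hands over a short message. Both problems also treat a single update of a fixed system, although obligations can outlive several updates, and the design of one version determines what the next one inherits.

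In this paper, we synthesize all versions of a system together with the messages between them. The input is a finite graph of versions, each with its own specification, some of which may already be implemented. The environment decides when to follow an edge and may do so infinitely often. The *handover width* is the least number of bits per update that admits a correct solution. We prove the following.

1. Synthesis with $k$ messages, for $k$ in binary, is 2EXPTIME-complete. The running time is doubly exponential in the largest specification, exponential in $k$ and the number of versions, and polynomial in the given implementations (Theorem 1). Universal live synthesis is the case of one edge, a given initial system, and $k=1$.
2. A finite width is at most exponential, and one update can require exponentially many bits (Theorem 2).
3. Deciding whether $b$ bits suffice, for $b$ in binary, is 2NEXPTIME-complete (Theorem 3).
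4. For one update, the best additive error with which the width can be approximated in doubly exponential time is linear if the initial system is given, and exponential if it is synthesized. The lower bounds assume 2EXPTIME ≠ 2NEXPTIME (Theorems 4 and 5).

All lower bounds hold for one fixed update specification. The hardness argument of [12], in contrast, places the hard formula in the update specification.

## 2 Running Example – Server Pool

Three servers handle three kinds of requests. The output $s_j$ powers server $j$. In each step at most one request arrives, described by mutually exclusive conditions $r_0,r_1,r_2$ on two input bits. Each kind can be handled by two servers, with indices taken modulo 3:
$$\varphi=\bigwedge_{j=0}^{2}\mathsf G\big(r_j\to\mathsf X(s_j\vee s_{j+1})\big).$$
The running implementation keeps all servers powered. To save energy, it is to be replaced by an implementation of $\psi$, the conjunction of $\varphi$ with the requirement that at most one server is powered at a time.

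No universal update exists. Whichever server the new system powers first, a request that this server cannot handle may be pending. Telling the new system whether a request is pending, and which one, solves the problem with four messages. Two messages already suffice: "start with $s_2$" after $r_2$, and "start with $s_1$" otherwise. A good handover thus groups obligations that one implementation can meet simultaneously.

## 3 Preliminaries

*Linear Temporal Logic.* Let $I$ and $O$ be disjoint sets of input and output propositions, and let $\Sigma=2^{I\cup O}$. Specifications are LTL formulas in positive normal form, built from literals, $\top,\bot,\wedge,\vee$, next $\mathsf X$, until $\mathsf U$, and release $\mathsf R$. We set $\mathsf F\alpha=\top\,\mathsf U\,\alpha$ and $\mathsf G\alpha=\bot\,\mathsf R\,\alpha$. The size $|\varphi|$ is the number of nodes of the syntax tree. We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2.

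*LiveLTL.* For $\sigma\in\Sigma^\omega$ and $\ell\in\mathbb N\cup\{\infty\}$, the relation $\models_\ell$ evaluates the specification of a system that is replaced after $\ell$ steps [12]. It is defined like $\models$, except for release:
$$\sigma,i\models_\ell\alpha\,\mathsf R\,\beta\quad\text{iff}\quad\text{for all } j\in[i,\ell):\ \sigma,j\models_\ell\beta\ \text{ or }\ \sigma,j'\models_\ell\alpha\text{ for some } j'\in[i,j).$$
We omit $i$ when it is 0. The relations $\models_\ell$ and $\models$ agree if $\ell=\infty$ or the formula is release-free.

*Transition Systems.* A transition system $TS=(T,t_0,\tau,o)$ has a finite state set $T$, an initial state $t_0$, and functions $\tau:T\times2^I\to T$ and $o:T\to2^O$. Transitions may be written with propositional guards. Inputs $i_0i_1\dots$ produce the trace with letters $o(t_j)\cup i_j$, where $t_{j+1}=\tau(t_j,i_j)$. The output at a position therefore depends only on earlier inputs. Finite traces are the finite prefixes of traces, including the empty one.

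*Automata and Games.* We use three standard results.

- An LTL formula $\varphi$ translates to a nondeterministic Büchi automaton with $2^{O(|\varphi|)}$ states [22].
- The language of a Büchi automaton with $N$ states, and its complement, have deterministic parity automata with $2^{O(N\log N)}$ states and $O(N)$ priorities [19]. This also holds when acceptance is placed on transitions.
- Parity games are positionally determined, and a game of size $g$ with $c$ priorities can be solved in time $g^{O(c)}$ [24].

## 4 Live Systems with Bounded Handover

We first fix the versions of a system and the updates between them.

**Definition 1 (Update Plan).** An update plan $P$ consists of a finite directed graph $(V,E)$ of *versions*, an initial version $v_0$, and a specification $\varphi_v$ for each $v\in V$. Some versions are *given* and come with a transition system $TS_v$.

Cycles and self-loops are allowed. We assume that every proposition occurs in some $\varphi_v$. Throughout, $n=\max_v|\varphi_v|$, so that $|\Sigma|\le2^{n|V|}$, and $s\ge2$ bounds the total size of the given systems.

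**Definition 2 (Live System).** A *module* for $v$ is a transition system together with a handover function $h:T\times V\to[k]$. If $v$ is given, the module must have the same traces as $TS_v$. A *live system with $k$ messages* has a module $M_{v,m}$ for each $v\in V$ and $m\in[k]$.

A given version can thus be equipped with a monitor, but its behavior cannot be changed.

An *execution* is an infinite word over $\Sigma\cup V$ generated as follows. Its first letter is $v_0$, and $M_{v_0,1}$ starts in its initial state. When $M_{v,m}$ is in state $t$, the environment has two kinds of moves.

- It supplies an input $i$. The letter $o(t)\cup i$ is appended, and the module moves to $\tau(t,i)$.
- It picks $v'$ with $(v,v')\in E$. The letter $v'$ is appended, and $M_{v',h(t,v')}$ starts in its initial state.

The message $h(t,v')$ is all that the new module learns about the past.

**Definition 3 (Correctness).** A word $\rho\in(\Sigma\cup V)^\omega$ is *faulty* if it has infinitely many letters from $\Sigma$ and $\sigma\not\models_\ell\varphi_v$ for some occurrence of a letter $v\in V$. Here $\sigma$ is the sequence of all $\Sigma$-letters after that occurrence, and $\ell$ is the number of them before the next $V$-letter, or $\infty$ if there is none. A live system is *correct* if none of its executions is faulty.

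Each activation of a version is judged by LiveLTL, and any later version may discharge its obligations.

**Definition 4 (Handover Width).** Let $\kappa(P)$ be the least $k$ for which $P$ has a correct live system with $k$ messages, or $\infty$ if there is none. The handover width is $\mathrm{wd}(P)=\lceil\log\kappa(P)\rceil$.

Since messages may stay unused, every $k\ge\kappa(P)$ admits a correct live system.

Two plans with two versions and one edge $v_0\to v_1$ are of special interest. We call their specifications $\varphi$ and $\psi$. In a *single update* $(TS_I,\varphi,\psi)$, only $v_0$ is given, by a system $TS_I\models\varphi$. In a *joint update* $(\varphi,\psi)$, neither version is given. A single update has $\kappa=1$ exactly if it has a universal update in the sense of [12].

*Example 1.* The server pool is a single update with $\kappa=2$ and width 1.

## 5 Obligations across Updates

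A strategy in a game over whole executions may use information that no message carries. We therefore synthesize each module separately, against a description of the obligations that it may receive and pass on.

### 5.1 The Violation Automaton

Let $u$ be a fresh proposition. Obtain $\varphi^u$ from $\varphi$ by recursively replacing $\alpha\,\mathsf R\,\beta$ with $\alpha^u\,\mathsf R\,(\beta^u\vee u)$. Obtain $\sigma^\ell$ from $\sigma$ by adding $u$ at all positions $j\ge\ell$. Then
$$\sigma,i\models_\ell\varphi\quad\text{iff}\quad\sigma^\ell,i\models\varphi^u.\tag{1}$$
This follows by structural induction, because the disjunct $u$ removes exactly the positions $j\ge\ell$ from the standard condition for release.

**Lemma 1 (Violation Automaton).** The faulty words are accepted by a Büchi automaton $\mathcal A$ with accepting transitions and $N\le|V|\,2^{O(n)}$ states.

*Proof.* Let $\mathcal B_v$ be a Büchi automaton for $\neg\varphi_v^u$. The initial state $q_*$ of $\mathcal A$ loops on all letters. On a letter $v$ it may also move to $(v,q,0)$, where $q$ is initial in $\mathcal B_v$. In state $(v,q,c)$, a letter $a\in\Sigma$ advances $q$ in $\mathcal B_v$, on $a$ if $c=0$ and on $a\cup\{u\}$ if $c=1$. A letter from $V$ leads to $(v,q,1)$. A transition is accepting if it reads a letter from $\Sigma$ and enters an accepting state of some $\mathcal B_v$. The claim follows from (1). ∎

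### 5.2 Interfaces

Let $Q$ be the state set of $\mathcal A$, and let $K=k|V|N$. An interface lists the states of $\mathcal A$ for which each module is responsible. It also attaches a counter to each of them, which prevents an obligation from being passed on forever. The idea combines the summaries used for modular strategies [2,7] with the annotations of bounded synthesis [13].

**Definition 5 (Interface).** An interface is a partial function $\lambda:V\times[k]\times Q\to\{0,\dots,K-1\}$ such that $\lambda(v_0,1,q)$ is defined for every successor $q$ of $q_*$ on $v_0$. Let $S_{v,m}$ be the set of $q$ for which $\lambda(v,m,q)$ is defined.

Fix $(v,m)$. A message $m'$ is *admissible* for $\eta\in\Sigma^*$ and $v'\in V$ if, for every run of $\mathcal A$ on $\eta v'$ from a state $q\in S_{v,m}$ to a state $q'$, the value $\lambda(v',m',q')$ is defined and
$$\lambda(v',m',q')\ge\lambda(v,m,q),$$
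with strict inequality if the run takes an accepting transition. A module *respects* $\lambda$ at $(v,m)$ if:

- **(R1)** $\mathcal A$ accepts none of its traces from a state of $S_{v,m}$;
- **(R2)** after each finite trace $\eta$ and for each $(v,v')\in E$, it sends a message admissible for $\eta$ and $v'$.

**Lemma 2 (Decomposition).** A live system is correct iff there is an interface that each $M_{v,m}$ respects at $(v,m)$.

*Proof.* Write an execution as $v_0\eta_0v_1\eta_1\dots$, with messages $m_0=1,m_1,\dots$. For a run of $\mathcal A$ on it, let $q_i$ be the state after $v_i$.

Suppose that all modules respect $\lambda$ and that some such run is accepting. By (R2) and induction, the values $\lambda(v_i,m_i,q_i)$ are defined and nondecreasing. If there is a last letter $v_i$, the rest of the run contradicts (R1). Otherwise, the run takes accepting transitions on infinitely many segments $\eta_iv_{i+1}$. The values then increase infinitely often, which is impossible.

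Conversely, let the live system be correct. A *history* is a prefix $v_0\eta_0\dots v_j$ of an execution together with a run on it from $q_*$. Its *type* is $(v_j,m_j,q_j)$. Its *weight* is the number of segments $\eta_iv_{i+1}$ on which the run takes an accepting transition.

A history of weight at least $K$ has prefixes of weights $0,\dots,K$, two of which have the same type. The part between them contains an accepting transition. It begins and ends with a fresh start of the same module and in the same state of $\mathcal A$. Repeating it forever gives a faulty execution. Hence all weights are below $K$.

Let $\lambda$ map each type that occurs to the largest weight of a history of that type. The histories with $j=0$ show that $\lambda$ is an interface. Extending a history of largest weight by $\eta v'$ proves (R2). Extending it by an infinite trace of the current module proves (R1). ∎

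**Lemma 3 (Local Synthesis).** Given $\lambda$ and $(v,m)$, one can decide whether some module for $v$ respects $\lambda$ at $(v,m)$, and construct one if so, in time $(ks)^{O(1)}\cdot2^{|V|^{O(1)}2^{O(n)}}$.

*Proof.* The *profile* of $\eta\in\Sigma^*$ contains a triple $(q,q',c)$ for each run on $\eta$ from $q$ to $q'$, where the bit $c$ tells whether the run takes an accepting transition. There are at most $2^{2N^2}$ profiles, and a deterministic automaton computes them letter by letter. The profile of $\eta$ determines which messages are admissible. Call it *safe* if there is an admissible message for every edge $(v,v')$.

If $v$ is given, (R1) is an emptiness test on the product of $TS_v$ and $\mathcal A$. Condition (R2) can be met iff all profiles reachable in the product of $TS_v$ and the profile automaton are safe. This second product, with an admissible message for each state and edge, is the module.

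If $v$ is not given, take a deterministic parity automaton for the words in $\Sigma^\omega$ that $\mathcal A$ accepts from no state of $S_{v,m}$. Form its product with the profile automaton, and turn the states with unsafe profiles into rejecting sinks. Consider the game on this product in which the system picks an output and the environment then picks an input. A module respecting $\lambda$ is a winning strategy. Conversely, a positional winning strategy is a transition system that satisfies (R1) and whose states contain their safe profile, so it can send admissible messages. The game has size $2^{O(N^2)}|\Sigma|$ and $O(N)$ priorities, which gives the bound. ∎

## 6 Synthesis and Optimization

We now solve the synthesis problem and then minimize the handover. Upper bounds are proved here and lower bounds in Appendix A. All lower bounds use the update specification $\psi_0=\mathsf G\,\neg\mathit{old}$, for an output $\mathit{old}$. Those for single updates also use the one-state system $TS_0$ that always outputs $\{\mathit{old}\}$.

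### 6.1 Synthesis of Live Systems

**Theorem 1 (Complexity in $P$ and $k$).** Given a plan $P$ and $k\ge1$, one can decide whether a correct live system with $k$ messages exists, and construct one if so, in time
$$s^{O(1)}\cdot2^{(k|V|)^{O(1)}\,2^{O(n)}}.$$
For $k$ in binary, the problem is 2EXPTIME-complete. It is 2EXPTIME-hard for every fixed $k$, already for single updates $(TS_0,\varphi,\psi_0)$.

*Proof of the upper bound.* Enumerate the at most $(K+1)^K$ interfaces, and apply Lemma 3 to each interface and each pair $(v,m)$. By Lemma 2, a correct live system exists iff all pairs succeed for one interface. The modules found for that interface form a correct live system. ∎

### 6.2 The Handover Width

Theorem 1 gives doubly exponential time for polynomially many bits. Some plans need more, but there is a limit beyond which further bits do not help.

**Theorem 2 (Size of the Handover).** Finiteness of $\mathrm{wd}(P)$ is decidable in 2EXPTIME. If the width is finite, a correct live system with $|V|^{O(1)}2^{O(n)}$ bits per update can be constructed in doubly exponential time. There is an infinite family of single updates $(TS_0,\varphi,\psi_0)$ of finite width $2^{\Omega(|\varphi|)}$.

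*Proof of the upper bounds.* Let $\mathcal D$ be a deterministic parity automaton for the words that are not faulty. It has $k^*=2^{O(N\log N)}$ states and $O(N)$ priorities. Consider the game with positions $(v,t,p)$, where $p$ is a state of $\mathcal D$, and $t$ is a state of $TS_v$ if $v$ is given and a dummy otherwise. The system proposes an output, which must be $o(t)$ if $v$ is given. The environment either completes it with an input, which advances $t$, or discards it and follows an edge of $E$, which sets $t$ to the initial state of the new version. The automaton $\mathcal D$ reads the resulting word, beginning with $v_0$, and determines the winner. This game can be solved in doubly exponential time.

Every correct live system is a winning strategy. Conversely, fix a positional winning strategy and use the states of $\mathcal D$ as messages, with message 1 being the state reached on $v_0$. The module $M_{v,p}$ has states $(t,p')$, starts with $p'=p$ and the initial $t$, and follows the strategy. On an update to $v'$, it sends the successor of $p'$ on $v'$. All executions are plays of the strategy, so this live system with $k^*$ messages is correct. ∎

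**Theorem 3 (Complexity of the Width).** Deciding $\mathrm{wd}(P)\le b$ is 2EXPTIME-complete for $b$ in unary and 2NEXPTIME-complete for $b$ in binary. Both lower bounds hold for single updates $(TS_0,\varphi,\psi_0)$.

*Proof.* The unary case is Theorem 1 with $k=2^b$. In the binary case, the preceding proof allows us to take $k=\min(2^b,k^*)$, which is at most doubly exponential. Guess an interface and apply Lemma 3 to its $k|V|$ pairs. This takes nondeterministic doubly exponential time. Hardness follows from Theorem 4(b) below. ∎

### 6.3 Approximating the Width

For a single update, a nearly optimal handover can still be found within the bound of standard synthesis.

**Theorem 4 (Approximation for Single Updates).**

(a) For a single update $(TS_I,\varphi,\psi)$ of finite width, a correct live system with at most $\mathrm{wd}+O(|\varphi|)$ bits can be constructed in time $s^{O(1)}2^{2^{O(n)}}$.

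(b) There is an $\varepsilon>0$ such that, given a single update $(TS_0,\varphi,\psi_0)$ of finite width and $b$ in binary, it is 2NEXPTIME-hard to distinguish $\mathrm{wd}\le b$ from $\mathrm{wd}>b+\varepsilon|\varphi|$.

*Proof of (a).* Let $\mathcal B$ be a Büchi automaton for $\neg\varphi^u$ with $N_\varphi=2^{O(|\varphi|)}$ states. The *context* of a finite trace $\eta$ of $TS_I$ is the set of states that $\mathcal B$ reaches on $\eta$. By (1), $\eta\sigma\models_{|\eta|}\varphi$ iff $\mathcal B$ accepts $\sigma^0$ from no state of this context. Call a set $W$ of states *feasible* if some transition system satisfies $\psi$ and has no trace $\sigma$ such that $\mathcal B$ accepts $\sigma^0$ from a state of $W$.

Then $\kappa$ is the least number of feasible sets such that every context is contained in one of them. Indeed, in a correct live system, the union of the contexts on which a used message is sent is feasible. Conversely, given such sets, the initial module runs the subset construction of $\mathcal B$ alongside $TS_I$ and sends the index of a set containing the current context.

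The contexts are found by reachability in this product. Feasibility of $W$ is a synthesis problem whose violations are accepted by a Büchi automaton with $2^{O(n)}$ states. All feasible sets and their witnesses can therefore be computed in time $2^{2^{O(n)}}$.

We obtain a set cover instance with at most $2^{N_\varphi}$ elements and sets. On $z$ elements, the greedy algorithm is within a factor $1+\ln z$ of the optimum [6]. It thus uses at most $(1+N_\varphi)\kappa$ messages, which costs $O(|\varphi|)$ additional bits. ∎

If the initial system is synthesized too, it can choose which contexts arise. This makes approximation much harder.

**Theorem 5 (Approximation for Joint Updates).** There is an $\varepsilon>0$ such that, given a joint update $(\varphi,\psi_0)$ of finite width and $b$ in binary, it is 2NEXPTIME-hard to distinguish $\mathrm{wd}\le b$ from $\mathrm{wd}>b+2^{\varepsilon|\varphi|}$.

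For joint updates, Theorem 2 achieves the additive error $2^{O(n)}$. Unless 2EXPTIME = 2NEXPTIME, the best error achievable in doubly exponential time is therefore $\Theta(n)$ for single updates and $2^{\Theta(n)}$ for joint updates.

## 7 Related Work

The closest work is that of Finkbeiner, Klein, and Metzger [12], from which we take LiveLTL and the notion of a correct update. They describe live systems as sequences of implementations and suggest update systems with several initial states. Their synthesis theorems concern one update and do not minimize the number of these states. Controller updates have also been studied for scenario-based specifications [14], discrete event systems [18], and GR(1) [3]. Zhu and De Giacomo [23] and De Giacomo et al. [8] add finite-trace goals during execution. The latter work allows several successive goals and proves 2EXPTIME-completeness, with the history known to each new strategy.

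Strategies that forget their past whenever a module is entered were studied by Alur, La Torre, and Madhusudan [2] and by De Crescenzo, La Torre, and Velner [7]. They obtain 2EXPTIME-completeness for temporal objectives on a given recursive game graph. Section 5.2 adapts their assume-guarantee approach, with counters as in [13]. Theorems 2–5 concern the least number of modules, which is part of the input in their setting.

Our lower bounds use several known tools. Checking a computation at a position chosen by the opponent is standard in lower bounds for temporal logics and games, cf. [21]. The selections of Appendix A.3 are those of Kortsarz's Min-Rep problem [16], and the tests follow Lund and Yannakakis [17]. Embedding set cover into the Boolean cube is the approach of Allender et al. [1] and Feldman [11] to DNF minimization, and we use the codes of Kautz and Singleton [15] for it. Lemma 4 supplies the connection to live updates: it realizes such optimization problems exactly as $\kappa$, with specifications of linear size.

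## 8 Conclusion

The 2EXPTIME bound for live synthesis extends from one update to arbitrary finite update plans with jointly synthesized versions and polynomially many handover bits. Deciding the optimal number of bits is 2NEXPTIME-complete. How well it can be approximated depends on whether the initial system is given. Our results are worst-case bounds, and we have not evaluated the algorithms experimentally. The greedy construction needs only reachability and standard synthesis queries, which makes it a natural first candidate for an implementation.

## A Proofs of the Lower Bounds

### A.1 Simulating Alternating Machines

A *machine* is a one-tape alternating Turing machine that stays within the end markers $\vdash,\dashv$ of its input. Every language decidable in time $2^{O(m)}$ on inputs of length $m$ is accepted by a machine [5]. We assume that the initial state $q_0$ is existential, that each configuration has two successors, and that a halting configuration is its own only successor. A set $Z$ of accepting configurations is *forced* from $C$ if the existential player can ensure that the play from $C$ reaches $Z$.

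Fix a machine $\mathcal M$ and an integer $c\ge4$. For a word $x\in\{\mathtt a,\mathtt b\}^\nu$ with $\nu\ge1$, put
$$D=2^{c\nu},\qquad d=D-\nu-4\ge D/2.$$
A *cube* is a word $y\in\{0,1,*\}^d$. It *covers* the points of $\{0,1\}^d$ that agree with it on all entries other than $*$. The initial configuration on $xy$ is the word $C_y=\#\,(q_0,\vdash)\,x\,y\dashv\#$ of length $D$.

**Lemma 4 (Simulation).** From $x$ one can compute in polynomial time specifications $\varphi_A,\varphi_B$ of size $O(\nu)$ with the following properties, where $\min\emptyset=\infty$.

(A) $TS_0\models\varphi_A$, and $\kappa(TS_0,\varphi_A,\psi_0)$ is the least number of cubes $y$, each with $xy$ accepted by $\mathcal M$, that together cover $\{0,1\}^d$.

(B) $\kappa(\varphi_B,\psi_0)$ is the least size of a set of accepting configurations that is forced from some $C_y$.

*Proof.* The inputs are address bits $a_1,\dots,a_{c\nu}$, a bit $\mathit{in}$, and $\mathit{mark}$. The outputs are $\mathit{old}$, $\mathit{end}$, a bit $\mathit{ex}$, and constantly many bits encoding a letter of the configuration alphabet $\Gamma$. We pad $\Gamma$ so that every valuation encodes a letter. The formula $[\gamma]$ says that the current letter is $\gamma$, and $\mathit{acc}$ says that it contains an accepting state.

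A valuation $\beta$ of $(\mathit{ex},\mathit{in})$ selects a successor, by $\mathit{ex}$ in existential and by $\mathit{in}$ in universal configurations. Each cell of the successor is a function $f(\gamma_1,\gamma_2,\gamma_3,\beta)$ of the old cell $\gamma_2$ and its two neighbors. We set $f(\gamma_1,\#,\gamma_3,\beta)=\#$.

*Records.* The *record* of a trace is its prefix up to and including the first occurrence of $\mathit{end}$. We evaluate formulas $\theta$ on records with the usual finite-word semantics, in which $\mathsf X\alpha$ is false at the last position. As in [9], there is a release-free formula $\langle\theta\rangle$ that holds on a trace iff its record exists and satisfies $\theta$. To obtain it, push negations inward with the following equivalences on records:
$$\neg\mathsf X\alpha\equiv\mathit{end}\vee\mathsf X\neg\alpha,\qquad\neg(\alpha\,\mathsf U\,\alpha')\equiv\neg\alpha'\,\mathsf U\,\big(\neg\alpha'\wedge(\neg\alpha\vee\mathit{end})\big).$$
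Then replace $\mathsf X\alpha$ by $\neg\mathit{end}\wedge\mathsf X\alpha$ and $\alpha\,\mathsf U\,\alpha'$ by $(\neg\mathit{end}\wedge\alpha)\,\mathsf U\,\alpha'$, and add the conjunct $\mathsf F\,\mathit{end}$. Here $\mathsf G$ is read as $\neg\mathsf F\neg$. In the formulas below, $\mathsf U,\mathsf F,\mathsf G$, and $\leftrightarrow$ are nested to bounded depth, so the translation is linear.

*The formulas.* We abbreviate
$$\mathit{last}=\textstyle\bigwedge_ja_j,\qquad\mathrm{Next}(\alpha)=\neg\mathit{last}\ \mathsf U\,(\mathit{last}\wedge\mathsf X\alpha),$$
$$\mathrm{Const}(p)=\mathsf G\big(\neg\mathit{last}\wedge\mathsf X\top\to(p\leftrightarrow\mathsf Xp)\big).$$
The assumptions on the environment are
$$\mathrm{Count}=\bigwedge_j\neg a_j\wedge\mathsf G\Big(\mathsf X\top\to(a_1\leftrightarrow\mathsf X\neg a_1)\wedge\bigwedge_{j>1}\big((a_j\leftrightarrow\mathsf X\neg a_j)\leftrightarrow(a_{j-1}\wedge\mathsf X\neg a_{j-1})\big)\Big),$$
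$$\mathrm{Env}=\mathrm{Count}\wedge\mathsf G(\mathit{mark}\to\neg\mathsf X\mathsf F\,\mathit{mark})\wedge\neg\mathrm{Next}(\neg\mathrm{Const}(\mathit{in})).$$
Count says that position $i$ has address $i\bmod D$. The record then splits into *rows* $0,1,\dots$ of length $D$, of which the last may be incomplete. Env adds that at most one position is marked and that $\mathit{in}$ is constant on each row after row 0. Under Env, the formula
$$\mathit{pre}=\mathrm{Next}(\neg\mathit{last}\ \mathsf U\ \mathit{mark})\wedge\textstyle\bigwedge_j\big(a_j\leftrightarrow\mathsf F(\mathit{mark}\wedge a_j)\big)$$
holds at $i$ iff position $i+D$ of the record is marked.

Let Init be the chain of nested $\mathsf X$ operators that spells $\#\,(q_0,\vdash)\,x$ and requires, at the next position,
$$\big(\neg\mathit{last}\wedge([0]\vee[1]\vee[*])\big)\ \mathsf U\ \big(\neg\mathit{last}\wedge[\dashv]\wedge\mathsf X([\#]\wedge\mathit{last})\big).$$
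At the start of a row, Init says that the row is some $C_y$. Define
$$\begin{aligned}
\mathrm{Step}&=\mathsf G\Big(\mathsf X\mathit{pre}\to\bigwedge_{\gamma_1,\gamma_2,\gamma_3,\beta}\big([\gamma_1]\wedge\mathsf X([\gamma_2]\wedge\beta)\wedge\mathsf X\mathsf X[\gamma_3]\to\mathsf F(\mathit{mark}\wedge[f(\gamma_1,\gamma_2,\gamma_3,\beta)])\big)\Big),\\
\mathrm{Run}&=\neg\mathit{last}\ \mathsf U\ \Big(\mathit{last}\wedge\mathrm{Step}\wedge\mathsf X\big(\mathrm{Init}\wedge\mathrm{Const}(\mathit{ex})\wedge\mathsf F(\mathit{acc}\wedge\mathrm{Next}(\mathsf F\,\mathit{last}))\big)\Big),\\
\mathrm{Match}&=\mathsf G\Big(\mathit{old}\wedge\mathit{pre}\to\big(\mathit{in}\to\neg\mathsf F(\mathit{mark}\wedge[0])\big)\wedge\big(\neg\mathit{in}\to\neg\mathsf F(\mathit{mark}\wedge[1])\big)\Big),\\
\mathrm{Switch}&=(\mathit{old}\wedge\neg\mathit{last})\ \mathsf U\ (\mathit{old}\wedge\mathit{last}\wedge\mathsf X\neg\mathit{old}).
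\end{aligned}$$
The two specifications, both of size $O(\nu)$, are
$$\begin{aligned}
\varphi_A&=\mathsf G\mathsf X\,\mathit{old}\ \vee\ \big\langle\mathrm{Env}\wedge\mathrm{Switch}\to\mathrm{Run}\wedge\mathrm{Match}\big\rangle,\\
\varphi_B&=\mathsf G\,\mathit{old}\ \wedge\ \big\langle\mathrm{Env}\wedge(\mathsf G\,\mathit{old}\vee\mathsf F(\mathit{acc}\wedge\mathrm{Switch}))\to\mathrm{Run}\big\rangle.
\end{aligned}$$

*Playing a strategy.* Suppose that $Z$ is forced from $C_y$, and fix a positional strategy that forces it. A module *plays* this strategy as follows. It writes $C_y$ and then successive configurations, measuring rows by its own counter. It holds $\mathit{ex}$ at the strategy's choice throughout each row and reads the opponent's choice from $\mathit{in}$ at the first position of the row. It outputs $\mathit{end}$ at the last cell of the second accepting configuration. This takes finitely many states, and $\mathit{end}$ occurs on every input sequence. If the play begins at row 1 and the record satisfies Env, then the record satisfies Run.

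*Checking a cell.* Call an execution *clean* if the environment counts correctly, keeps $\mathit{in}$ constant on each row after row 0, and never marks. Its *$j$-variant* has the same inputs and update time, except that position $j$ is marked. The two executions have the same outputs up to and including position $j$. If $j$ belongs to the clean record, it therefore belongs to both records. Applying Step at position $j-D-1$ gives:

(†) Let $j\ge2D$ be a position of a clean record. If the record of the $j$-variant satisfies Run, then cell $j$ of the clean record is the value of $f$ on cells $j-D-1$, $j-D$, $j-D+1$ and the valuation $\beta$ at $j-D$.

*Proof of (A).* The system $TS_0$ satisfies $\mathsf G\mathsf X\,\mathit{old}$. Consider an update after $\eta$ to a module satisfying $\psi_0$. Under $\models_{|\eta|}$, this disjunct holds iff $\eta$ is empty. After every nonempty $\eta$, the second disjunct of $\varphi_A$ is thus required.

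Given a cover by accepted cubes, use one message per cube $y$. Its module plays an accepting strategy from $C_y$ and never outputs $\mathit{old}$. If $|\eta|=D$, the initial module reads a point $z\in\{0,1\}^d$ from the values of $\mathit{in}$ in the $d$ columns that $y$ occupies in $C_y$. It sends a cube covering $z$. Otherwise, it sends any cube. After an update the record always exists. If it satisfies Env and Switch, then $|\eta|=D$, and Run and Match hold. The live system is correct.

Conversely, take a correct live system and a point $z$. Consider the clean executions that spell $z$ in these columns of row 0, set $\mathit{in}=0$ elsewhere in rows 0 and 1, and update directly after row 0. They all send the same message $m$. Their records, and those of their $j$-variants for $j\ge D$, satisfy Env and Switch, and hence Run and Match. Row 1 is therefore some $C_y$. The inputs of row 1 are fixed, so $y$ depends only on $m$. Applying Match to the variants that mark a position of row 1 shows that $y$ covers $z$.

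Suppose that $\mathcal M$ does not accept $xy$. Before each row $r\ge2$, the environment computes the successor selected in row $r-1$. If this configuration is universal and losing for the existential player, the environment chooses $\mathit{in}$ in row $r$ so that the next one is losing as well. Since $C_y$ is existential and losing, (†) and induction show that every row $r\ge1$ of the record is a prefix of a losing configuration. Then $\mathit{acc}$ never holds in these rows, contradicting Run. The messages thus determine a cover by accepted cubes, with at most one cube per message.

*Proof of (B).* Let $Z$ be forced from $C_y$, and use $Z$ as the set of messages. The initial module always outputs $\mathit{old}$, writes $\#$ throughout row 0, and then plays a strategy forcing $Z$. If it is replaced directly after writing its first accepting configuration $C$, it sends $C$. Otherwise, it sends any message. The module for $C$ never outputs $\mathit{old}$, writes $C$ with $\mathit{ex}=0$, and outputs $\mathit{end}$ at the last cell.

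The record always exists. If it satisfies the premise in $\varphi_B$, then either the initial module wrote all of it, or the update came directly after the first accepting row. Run holds in both cases, so the live system is correct.

Conversely, take a correct live system with $k$ messages. Consider its clean executions without an update in which $\mathit{in}=0$ in rows 0 and 1. They and their variants satisfy $\mathsf G\,\mathit{old}$, so their records satisfy Run. Row 1 is a fixed $C_y$, and by (†) the subsequent rows follow a play of $\mathcal M$. With $\mathit{in}=0$ in all rows that are not universal, the values of $\mathit{ex}$ define an existential strategy. Every play of this strategy reaches a first accepting configuration $C$, in some row $r$, and Run ensures that $\mathit{end}$ does not occur in rows $0,\dots,r$.

Now update directly after row $r$ and continue cleanly with $\mathit{in}=0$. The premise in $\varphi_B$ holds for this execution and for its variants that mark a position of row $r+1$. By Run, row $r+1$ of the record is complete, and by (†) it equals $C$. This row depends only on the message. At most $k$ configurations $C$ therefore occur, and the strategy forces the set of them. ∎

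### A.2 Lower Bounds of Theorems 1 and 2

Take $c=4$. By padding, there is a 2EXPTIME-complete language $L\subseteq\{\mathtt a,\mathtt b\}^+$ decidable in time $2^{O(2^\nu)}$. Let $\mathcal M$ accept $xy$ iff $|y|\ge2^{|x|}$, all entries of $y$ are $*$, and $x\in L$. This is decidable in time $2^{O(|xy|)}$. Lemma 4(A) gives $\kappa=1$ if $x\in L$ and $\kappa=\infty$ otherwise. This proves the hardness in Theorem 1 for every $k$.

For Theorem 2, let $\mathcal M$ accept $xy$ iff $y$ contains no $*$. Then $\kappa=2^d$, so the width is $d=2^{\Omega(|\varphi_A|)}$. ∎

### A.3 Proofs of Theorems 4(b) and 5

We use the following standard consequence of the PCP theorem and parallel repetition [4,20], in the form obtained from 3SAT-5 [10].

**Fact (Label Cover).** There are a constant $\delta>0$ and an algorithm that, given a 3-CNF formula $F$ and $\ell\ge1$, computes the following in time $|F|^{O(\ell)}$: a biregular bipartite graph with sides $U,U'$, label sets $\Lambda,\Lambda'$ of sizes $7^\ell,2^\ell$ for these sides, and a map $\pi_e:\Lambda\to\Lambda'$ for each edge $e$. A labeling satisfies $e=(u,u')$ if $\pi_e$ maps the label of $u$ to that of $u'$. If $F$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $2^{-\delta\ell}$ of them.

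*Selections.* We may assume $|U|=|U'|$. To achieve this, take $|U'|$ copies of each vertex in $U$ and $|U|$ copies of each vertex in $U'$, and join all copies of adjacent vertices. Choosing a random copy of each vertex shows that the bound $2^{-\delta\ell}$ is preserved. Let $K_0$ be the resulting number of vertices.

A *selection* is a set $H$ of vertex-label pairs that contains, for each edge $e=(u,u')$, some $(u,\alpha)$ together with $(u',\pi_e(\alpha))$. The set of all pairs is a selection. Let $\mu$ be the least size of a selection, and put $g=2^{\delta\ell/2-4}$. Then
$$\mu\le K_0\ \text{ if }F\text{ is satisfiable},\qquad\mu>gK_0\ \text{ otherwise}.\tag{2}$$
The first claim is immediate. For the second, let $H$ be a selection with $|H|\le gK_0$. On each side, at most a quarter of the vertices have more than $8g$ labels in $H$. By biregularity, at least half of the edges avoid these vertices. Choosing independently a random label from $H$ at each vertex satisfies an expected fraction of at least $1/(128g^2)=2\cdot2^{-\delta\ell}$ of the edges. Hence $F$ is satisfiable.

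*Parameters.* By padding, there is a 2NEXPTIME-complete language $L\subseteq\{\mathtt a,\mathtt b\}^+$ accepted in nondeterministic time $2^{O(2^\nu)}$. The Cook–Levin construction maps $x$, in time $2^{O(2^\nu)}$, to a formula $F$ that is satisfiable iff $x\in L$. Take $\ell=\nu$ for Theorem 4(b) and $\ell=2^\nu$ for Theorem 5. In both cases, the label cover instance is computable in time $2^{O(4^\nu)}$, and its edges and vertex-label pairs have binary names of a length $t=O(4^\nu)$.

Let $p$ be the least prime above $9^\nu t$. Since $p\le2\cdot9^\nu t$, we can fix a constant $c\ge4$ such that $b=D/4$ exceeds $p^2$ for all $x$. Then $t<b$ and $2b\le d$. Put $j=b-1-\lceil\log K_0\rceil\ge0$, so that
$$2^{b-2}<K_02^j\le2^{b-1}.\tag{3}$$
For each theorem, we construct a machine for which Lemma 4 yields
$$\mu2^j\le\kappa\le\mu2^j+2^{b-1}.\tag{4}$$
The reduction itself outputs only the specification and $b$, which has $O(\nu)$ binary digits. The label cover instance is computed by the machine.

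*The machine for Theorem 4(b).* For an edge $e=(u,u')$ and a set $Y\subseteq\Lambda'$, define the *test*
$$\{(u,\alpha):\pi_e(\alpha)\in Y\}\ \cup\ \{(u',\alpha'):\alpha'\notin Y\}.$$
Every selection meets every test. Conversely, a set $H$ that meets every test is a selection, as one sees by taking for $Y$ the labels of $u'$ in $H$. There are $2^{O(4^\nu)}$ tests, each with at most $7^\nu+2^\nu\le9^\nu$ elements.

Read the name of a vertex-label pair $\xi$ as the coefficients of a polynomial of degree below $t$ over $\mathbb F_p$, and let $G_\xi\subseteq\mathbb F_p^2$ be its graph. Each graph has $p>9^\nu t$ points, and distinct graphs share fewer than $t$. For every test $T$, it follows that
$$G_\xi\subseteq\textstyle\bigcup_{\xi'\in T}G_{\xi'}\quad\text{iff}\quad\xi\in T.\tag{5}$$
Let $z_T\in\{0,1\}^{p^2}$ be the characteristic vector of this union. Split the $d$ coordinates into a first block of $p^2$, a second block of $j$, and a remainder. The machine accepts $xy$ iff $y$ is one of the following cubes, in which all unspecified entries are $*$.

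1. For a pair $\xi$ and $w\in\{0,1\}^j$: the entries of $G_\xi$ in the first block are 1, and the second block is $w$.
2. For $z\in\{0,1\}^{p^2}$ different from all $z_T$: the first block is $z$.

After checking $|y|=d$, this can be decided in time $2^{O(d)}$, so such a machine exists.

The at most $2^{p^2}\le2^{b-1}$ cubes of the second kind cover exactly the points whose first block is no $z_T$. By (5), a point beginning with $z_Tw$ is covered exactly by the cubes of the first kind for $(\xi,w)$ with $\xi\in T$. A family of cubes therefore covers all these points iff, for every $w$, the pairs $\xi$ that it uses with $w$ form a selection. Lemma 4(A) gives (4).

*The machine for Theorem 5.* This machine ignores the content of $y$ and uses its cells as work space. The universal player first chooses two strings of length $b$. The first names an edge $e=(u,u')$, where invalid names stand for a fixed edge. The first $j$ bits of the second form a word $w$. The existential player answers with strings $\zeta,\zeta'$ of length $2b$. The universal player then picks one of three branches.

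In the first branch, the machine checks that for some $\alpha$, the strings $\zeta$ and $\zeta'$ are the zero-padded encodings of $((u,\alpha),w)$ and $((u',\pi_e(\alpha)),w)$. The check takes time $2^{O(d)}$ and can thus be done in alternating linear space. All its accepting computations erase the tape and end in one configuration $C_\bot$. In the other two branches, the machine erases everything except $\zeta$, respectively $\zeta'$. It accepts in a configuration that differs from $C_\bot$, contains the remaining string, and depends only on that string.

A set $Z$ is forced iff it contains $C_\bot$ and, for every $w$, the pairs $\xi$ whose configuration for $(\xi,w)$ lies in $Z$ form a selection. Lemma 4(B) gives $\kappa=\mu2^j+1$, which implies (4).

*The gap.* By (4), the width is finite in both constructions. If $x\in L$, then (2)–(4) give $\kappa\le2^b$, so $\mathrm{wd}\le b$. If $x\notin L$, they give $\kappa>g2^{b-2}$, so
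$$\mathrm{wd}>b+\delta\ell/2-6.$$
The specifications have size $O(\nu)$. For a sufficiently small $\varepsilon>0$ and all large $\nu$, the term $\delta\ell/2-6$ is therefore at least $\varepsilon|\varphi_A|$ when $\ell=\nu$, and at least $2^{\varepsilon|\varphi_B|}$ when $\ell=2^\nu$. The finitely many shorter words are first replaced by fixed long words with the same membership in $L$. This proves both theorems. ∎
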